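# A Sharp Step-Size Threshold for Safe and Rate-Optimal Last-Iterate Convergence in Online CMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regularized primal-dual learning with decaying safety margins in online Constrained Markov Decision Processes (CMDPs). For this method, Zuo, Wang and He (2026) obtain $\tilde O(T^{5/6})$ strong regret with near-constant strong violation, and argue that retuning cannot give $\tilde O(\sqrt T)$. We show that rate-optimality is decided by the dual step size. With any constant dual step size in $(0,1]$, the method attains $\tilde O(\sqrt T)$ strong regret, strong violation independent of $T$, and error $\tilde O(t^{-1/2})$ in every episode $t$, uniformly over unknown CMDPs. If the dual step size decays at any polynomial rate, or equals the primal one, then no power-law tuning attains this last-iterate rate uniformly, even with three actions. The obstruction is a worst-case one: on almost every CMDP, the single-step-size method already has $\tilde O(\sqrt T)$ strong regret and finitely many unsafe episodes.

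## 1 Introduction

Constrained Markov Decision Processes model reinforcement learning under safety requirements (Altman, 1999). They are commonly solved by primal-dual methods, which update a policy and a Lagrange multiplier once per episode. These updates oscillate. Classic regret hides the oscillation, since a safe episode can offset an unsafe one. Strong regret and strong violation count only positive errors (Efroni et al., 2020).

Zuo et al. (2026) identify a trilemma among bounded strong violation, small strong regret and last-iterate convergence. Their algorithm, FlexDOME, addresses it with time-varying regularization and a decaying safety margin, at the price of $\tilde O(T^{5/6})$ strong regret. They regard this exponent as the best that the framework allows. That assessment rests on balancing upper bounds, and it leaves the central question open:

> *Can regularized primal-dual learning resolve the trilemma at the optimal statistical rate, and what prevents it when it cannot?*

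We answer both parts. FlexDOME uses one step size for the policy and the multiplier. We allow a separate dual step size $\beta_t$ and prove three results.

1. **A constant dual step size suffices** (Theorem 4.1). Every executed policy is $\tilde O(t^{-1/2})$-optimal, and all policies after a polynomial number of episodes are feasible.
2. **Every polynomially decaying dual step size fails** (Theorem 4.2). If $\beta_t=t^{-b+o(1)}$ with $b>0$, the uniform last-iterate rate is polynomially worse than $t^{-1/2}$ for all power-law choices of the other parameters. The threshold is therefore exactly $b=0$.
3. **One step size suffices on almost every instance** (Theorem 4.4). With new schedules, the original updates have $\tilde O(\sqrt T)$ strong regret and finite strong violation on every nondegenerate CMDP.

The first result does not track a regularized saddle point, whose location is very sensitive to estimation error. We show instead that near-optimal policies move slowly enough to be covered by their own past data, and that an energy built from the speeds of the iterates is damped. The second result constructs an action that is first needed very late. Ordinary sampling noise then makes its probability overshoot before a slow multiplier can react.

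**Related Work.** Regularized primal-dual methods were analyzed by Ding et al. (2023) and brought to online CMDPs by Müller et al. (2024) and Kitamura et al. (2024). Tran et al. (2026) improve the online last-iterate complexity to $\tilde O(\varepsilon^{-6})$. With exact values, separate step sizes and a warm start, Lu et al. (2026) obtain $\tilde O(\varepsilon^{-3.5})$ single-loop iterations in discounted CMDPs. Theorem 4.1 gives $\tilde O(\varepsilon^{-2})$ episodes with an unknown model.

Other algorithms reach $\tilde O(\sqrt T)$ without a last-iterate rate. Stradi et al. (2025) use a best-response multiplier and Zhou (2026) a price search, both with $\tilde O(\sqrt T)$ strong violation. Liu et al. (2021), given a safe policy, and Stradi et al. (2024) control violation by optimizing over occupancy measures. Liu et al. (2024) study every-episode guarantees without constraints.

We borrow suffix averaging from Shamir and Zhang (2013). Our corrected energy follows the idea of hypocoercivity (Villani, 2009), which An and Lu (2025) apply to quadratic games. Fast dual updates are familiar from virtual queues (Yu et al., 2017) and minimax optimization (Lin et al., 2020). Cai et al. (2024) separate uniform from instance-wise last-iterate rates in games with exact feedback.

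| Method | Strong regret | Strong violation | Last iterate |
|---|---|---|---|
| Stradi et al. (2025) | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ | no guarantee |
| Müller et al. (2024) | $\tilde O(T^{0.93})$ | $\tilde O(T^{0.93})$ | converges |
| Kitamura et al. (2024) | $\tilde O(T^{6/7})$ | $\tilde O(T^{6/7})$ | converges |
| Zuo et al. (2026) | $\tilde O(T^{5/6})$ | $\tilde O(1)$ | $\tilde O(t^{-1/4})$, known model |
| Tran et al. (2026) | – | – | $\tilde O(t^{-1/6})$ |
| **Constant $\beta_t$, uniformly** | $\tilde O(\sqrt T)$ | $O(1)$ | $\tilde O(t^{-1/2})$ |
| **One step size, almost every CMDP** | $\tilde O(\sqrt T)$ | finite | $\tilde O(t^{-1/2})$ eventually |

*Table 1: Comparison with related work. Dependence on the problem size is omitted.*

## 2 Preliminaries

**Notation.** We write $[z]_+=\max\{0,z\}$ and use $\|\cdot\|$ for the Euclidean norm. The symbol $\tilde O$ hides logarithmic factors and the dependence on the problem parameters.

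**Constrained Markov decision process.** There are $S$ states, $A\ge2$ actions, $H$ steps, $m$ constraints and a fixed initial state $s_1$. We write $x=(h,s,a)$ for a step-state-action triple and $\pi(x)=\pi_h(a\mid s)$.

A visit to $x$ yields a next state drawn from $p(\cdot\mid x)$ and fresh samples in $[0,1]$ with means $r(x),d_1(x),\dots,d_m(x)$. As in Zuo et al. (2026), the thresholds $\alpha_i$ may be unknown. Each step then reveals i.i.d. samples in $[0,H]$ with means $\alpha_i$.

**Value and objective functions.** Let $q^\pi(x)$ be the probability that $\pi$ visits $x$. These occupancy measures form a polytope (Altman, 1999). For a payoff $y$, let $V^\pi_{y,h}$ and $Q_y^\pi$ be the usual value functions, and let $G_y^\pi=Q_y^\pi-V^\pi_{y,h}$ be the advantage. Put $V_y^\pi=V^\pi_{y,1}(s_1)=\langle q^\pi,y\rangle$ and $(PV)(x)=\sum_{s'}p(s'\mid x)V_{h+1}(s')$. The performance difference identity is

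$$V^{\pi'}_{y,h}(s)-V^{\pi}_{y,h}(s)=\mathbb E_{\pi'}\Big[\sum_{h'\ge h}G^\pi_y(x_{h'})\,\Big|\,s_h=s\Big].\tag{1}$$

Let $\pi^\star$ maximize $V_r^\pi$ subject to $V^\pi_{d_i}\ge\alpha_i$ for all $i$, and let $V^\star$ be its value.

**Training protocol.** In episode $t$ the agent executes $\pi_t$, with occupancy measure $q_t$. The strong regret and strong violation are

$$\mathcal R_T(r)=\sum_{t\le T}[V^\star-V_r^{\pi_t}]_+,\qquad \mathcal R_T(d)=\max_i\sum_{t\le T}[\alpha_i-V_{d_i}^{\pi_t}]_+.$$

The last-iterate error is $\mathrm{err}_t=\max\{V^\star-V_r^{\pi_t},\ \max_i(\alpha_i-V_{d_i}^{\pi_t})\}$.

**Assumption 2.1.** For a known $\Xi\in(0,H]$, some unknown policy $\pi^0$ satisfies $V^{\pi^0}_{d_i}\ge\alpha_i+\Xi$ for all $i$.

## 3 FlexDOME with a Separate Dual Step Size

### 3.1 The Primal-Dual Scheme

Let $\Lambda=4H/\Xi$, $\mathcal C=[0,\Lambda]^m$ and $\mathcal H(\pi)=\langle q^\pi,-\log\pi\rangle$. With margin $\epsilon_t$ and regularization $\tau_t$, the Lagrangian of episode $t$ is

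$$\mathcal L_t(\pi,\lambda)=V_r^\pi+\lambda^\top(V_d^\pi-\alpha-\epsilon_t\mathbf 1)+\tau_t\big(\mathcal H(\pi)+\tfrac12\|\lambda\|^2\big),\qquad\lambda\in\mathcal C .$$

### 3.2 Estimates

Let $n_t(x)$ be the maximum of $1$ and the number of visits to $x$ before episode $t$. Let $\hat r_t,\hat d_t,\hat p_t,\hat\alpha_t$ be the empirical means, set to zero when there are no data. For a confidence level $\delta\in(0,1)$, the bonus is $\phi_t(x)=\phi(n_t(x))$, where

$$\phi(n)=4H\sqrt{S\log(8mSAHn/\delta)/n}.$$

This is a horizon-free form of the FlexDOME bonus, with $\log n$ in place of $\log T$. All our results refer to this form.

Put $\psi_t=-\log\pi_t$. Truncated policy evaluation computes, for $f\in\{r,d_1,\dots,d_m\}$,

$$\hat Q^t_f=\min\{\hat f_t+\phi_t+\hat P_t\hat V^t_f,\ H-h+1\},$$

$$\hat Q^t_\psi=\psi_t+\min\{\phi_t\log A+\hat P_t\hat V^t_\psi,\ (H-h+1)\log A\}.$$

Each $\hat V^t$ is the $\pi_t$-average of the corresponding $\hat Q^t$ and vanishes at step $H+1$.

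### 3.3 Learning Algorithm

**Algorithm 1.** Start with $\pi_1$ uniform and $\lambda_1=0$. In episode $t$:

1. Compute $\hat Q^t=\hat Q^t_r+\lambda_t^\top\hat Q^t_d+\tau_t\hat Q^t_\psi$ and $g_t=\hat V^t_{d,1}(s_1)-\hat\alpha_t-\epsilon_t\mathbf 1$.
2. Set $\pi_{t+1}(x)\propto\pi_t(x)\exp(\eta_t\hat Q^t(x))$ at each step and state.
3. Set $\lambda_{t+1}=\mathrm{Proj}_{\mathcal C}\big((1-\beta_t\tau_t)\lambda_t-\beta_tg_t\big)$.
4. Execute $\pi_t$ and update the estimates.

The choice $\beta_t=\eta_t$ gives the FlexDOME updates. For $\beta\in(0,1]$ and $c\ge1$, let $K_t=(mSAH\Lambda/\beta)\log(et/\delta)\ge8$ and

$$\eta_t=t^{-1/2},\qquad \tau_t=\min\{1,K_t^{2c}\eta_t\},\qquad \epsilon_t=\tfrac\Xi2\min\{1,K_t^{3c}\eta_t\}.\tag{2}$$

These sequences are nonincreasing, because $K_t^jt^{-1/2}\ge1$ wherever it is increasing. They become nondecreasing when multiplied by $\sqrt t$. In particular, each satisfies $0\le z_t-z_{t+1}\le z_t/t$.

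## 4 Theoretical Analysis

### 4.1 Strong Regret Bounds

**Theorem 4.1 (A constant dual step size is rate-optimal).** Let $c$ be a sufficiently large absolute constant. Run Algorithm 1 with (2) and $\beta_t\equiv\beta\in(0,1]$. With probability at least $1-\delta$,

$$\mathrm{err}_t\le\gamma_t:=2HK_t^{3c}\,t^{-1/2}\qquad\text{for all }t\ge1,$$

and $\pi_t$ is feasible for all $t>T_0$, where $T_0=O(K_1^{7c})$. Hence, for all $T$,

$$\mathcal R_T(r)\le4HK_T^{3c}\sqrt T,\qquad\mathcal R_T(d)\le HT_0 .$$

All constants are polynomial in $m,S,A,H,1/\Xi,1/\beta$ and $\log(1/\delta)$. The exponent $1/2$ is optimal already for unconstrained bandits (Auer et al., 2002).

### 4.2 Last-Iterate Convergence

A sequence in $(0,1]$ is a *power-law schedule* if it is nonincreasing, $z_t=t^{-a+o(1)}$ for some $a\ge0$, and $z_t-z_{t+1}=O(z_t/t)$. We also allow $\tau_t\equiv0$ and $\epsilon_t\equiv0$.

Fix $(S,A,H,m,\Xi,\delta)$ and the schedules. We say that Algorithm 1 has *uniform rate* $\varrho$ if there is a constant $C_0$ such that, on every CMDP with these parameters,

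$$\mathbb P\big(\mathrm{err}_t\le C_0t^{-\varrho}\text{ for all }t\big)\ge\tfrac12 .$$

**Theorem 4.2 (A decaying dual step size is not).** Let $S=H=1$, $A=3$, $m=2$, $\Xi=1/8$ and $\delta\in(0,1)$. Let $\eta_t,\beta_t,\tau_t,\epsilon_t$ be any power-law schedules.

1. If $\beta_t\le t^{-b+o(1)}$ with $b\in(0,1/2]$, every uniform rate is at most $\frac12-\frac b{14}$.
2. If $\beta_t=\eta_t$, every uniform rate is at most $\frac{13}{28}$.

Together, the two theorems locate the threshold.

**Corollary 4.3 (Sharp threshold).** Let $b\ge0$ and $\delta\le1/2$. Power-law schedules with $\beta_t=t^{-b+o(1)}$ that attain every uniform rate below $1/2$ exist for all problem parameters if and only if $b=0$.

The hard instance in Theorem 4.2 changes with the time at which the failure occurs. A typical fixed instance behaves much better.

Call a CMDP *nondegenerate* if its optimal occupancy measure $q^\star$ and its optimal multiplier $\lambda^\star$ are unique, and all means $r(x),d_i(x)$ are below $1$. For every $p$, Lebesgue-almost every $(r,d,\alpha)$ satisfying Assumption 2.1 is nondegenerate. Indeed, $V^\star$ is convex in $r$ and concave in $\alpha$, and differentiability in these variables gives the two uniqueness properties.

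**Theorem 4.4 (One step size on nondegenerate CMDPs).** Run Algorithm 1 with $\beta_t=\eta_t$ and (2), taking $\beta=1$ in $K_t$ and $c$ a sufficiently large absolute constant. On every nondegenerate CMDP, with probability at least $1-\delta$, all but finitely many $\pi_t$ are feasible and

$$V^\star-V_r^{\pi_t}=(\|\lambda^\star\|_1+o(1))\,\epsilon_t .$$

In particular, $\mathcal R_T(r)=\tilde O(\sqrt T)$ as $T\to\infty$, and $\sup_T\mathcal R_T(d)<\infty$.

Theorems 4.2 and 4.4 are proved in Appendices C and D.

### 4.3 Analysis Sketch

We now state the lemmas behind Theorem 4.1. Their proofs are in Appendix B.

Fix a reference episode $t$ and write $K,\eta,\tau,\gamma$ for $K_t,\eta_t,\tau_t,\gamma_t$. The notation $X\lesssim Y$ means $X\le K^CY$, and $X=O_K(Y)$ means $|X|\le K^CY$. Here $C$ is an absolute constant that **does not depend on $c$**. We work on the success event $\mathcal E$ of Lemma A.1.

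Define the penalized value and its gap by

$$F_k(\pi)=V_r^\pi-\Lambda\sum_i[\alpha_i+\epsilon_k-V^\pi_{d_i}]_+,\qquad\Delta_k=V^\star-F_k(\pi_k).$$

Define the dual increment, the estimation error and the total inexactness by

$$u_k=\lambda_{k+1}-\lambda_k,\qquad\rho_k=\sum_x\frac{q_k(x)}{\sqrt{n_k(x)}},\qquad\xi_k=\rho_k+\tau_k+\|u_k\|.$$

Note that $\rho_k\ge\eta_k$, since $n_k(x)\le k$.

**Lemma 4.5 (Exact penalty).** We have $\Delta_k\ge[V^\star-V_r^{\pi_k}]_+$. If $\Delta_k\le\Lambda\epsilon_k$, then $\pi_k$ is feasible.

Let $\mathrm{KL}_k(\pi)=\langle q^\pi,\log(\pi/\pi_k)\rangle$, the divergence between the trajectory laws of $\pi$ and $\pi_k$.

**Lemma 4.6 (One step).** For every $\pi$ and $k\le t$,

$$\mathrm{KL}_{k+1}(\pi)\le(1-\eta_k\tau_k)\mathrm{KL}_k(\pi)+\eta_k\big[F_k(\pi_k)-F_k(\pi)+O_K(\xi_k)\big].\tag{3}$$

Consequently, for $s\le k\le t+1$,

$$0\le\mathrm{KL}_k(\pi_s)\le\sum_{j=s}^{k-1}\eta_j\big[\Delta_s-\Delta_j+O_K(\xi_j)\big].\tag{4}$$

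Call $t$ *regular* if $\gamma_t<K_t^2$ and $\Delta_k,\xi_k\le\gamma_k$ for all $k<t$. For regular $t$ and large $c$,

$$\eta=K^{-2c}\tau,\qquad\tau\le K^{-c}\gamma\le K^{2-c},\qquad\eta\gamma\le\tau^2.\tag{5}$$

For $k\in[t/8,t]$ we also have $\eta\le\eta_k\le3\eta$, $\tau\le\tau_k\le3\tau$ and $\gamma_k\le3\gamma$.

**Lemma 4.7 (Self-coverage).** If $t$ is regular, then $q_k(x)\lesssim\tau\sqrt{n_k(x)}$ for all $x$ and all $k\in[t/4,t]$. In particular, $\rho_k\lesssim\tau$.

**Lemma 4.8 (Damping).** If $t$ is regular, then $\xi_k\lesssim\sqrt{\tau\gamma}$ for all $k\in[t/2,t]$.

Lemma 4.8 improves the assumed bound $\gamma$ to $\sqrt{\tau\gamma}\le K^{-c/2}\gamma$. This gain closes the induction.

### 4.4 Proof of the Main Theorem

We show by induction that $\Delta_t,\xi_t\le\gamma_t$. Both quantities are always at most $K_t^2$, so we may assume that $t$ is regular. Let $s_0=\lceil t/2\rceil$. By Lemma 4.8, on $[s_0,t]$ the error terms in (3) and (4) are bounded by a number $\zeta\lesssim\sqrt{\tau\gamma}$.

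**One episode is good.** Let $\pi^\circ$ have occupancy measure $(1-w)q^{\pi^\star}+wq^{\pi^0}$, where $w=\epsilon_{s_0}/\Xi$. It satisfies the tightened constraints for all $k\ge s_0$. Hence

$$F_k(\pi^\circ)\ge V^\star-\sqrt2H\epsilon_t/\Xi\ge V^\star-\gamma/2 .$$

Suppose that $\Delta_k>\gamma/2+\zeta+\eta$ for all $k\in[s_0,t]$. Then (3) gives $\mathrm{KL}_{k+1}(\pi^\circ)\le(1-\eta\tau)\mathrm{KL}_k(\pi^\circ)-\eta^2$ on this interval. Lemma A.2 gives $\mathrm{KL}_{s_0}(\pi^\circ)\lesssim1/\tau\le\sqrt t$. Since $\mathrm{KL}_{t+1}(\pi^\circ)\ge0$,

$$1/t\le\mathrm{KL}_t(\pi^\circ)\lesssim\sqrt t\,\exp(-K^{2c}/3).$$

This is false for large $c$, because $K\ge8\log(et)$. So some $s\in[s_0,t]$ has $\Delta_s\le\gamma/2+\zeta+\eta$.

**The last episode is almost as good.** For $j\in[s_0,t]$, let $\bar\Delta_j$ be the average of $\Delta_j,\dots,\Delta_t$ with weights $\eta_j,\dots,\eta_t$. Inequality (4) with $k=t+1$ gives $\bar\Delta_j\le\Delta_j+\zeta$. Therefore, for $j<t$,

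$$\bar\Delta_{j+1}=\bar\Delta_j+\frac{\eta_j(\bar\Delta_j-\Delta_j)}{\eta_{j+1}+\dots+\eta_t}\le\bar\Delta_j+\frac{2\zeta}{t-j}.$$

Summing from $j=s$ gives

$$\Delta_t=\bar\Delta_t\le\Delta_s+(3+2\log t)\zeta\le\gamma/2+O_K(\sqrt{\tau\gamma}).$$

For large $c$, this bound and Lemma 4.8 give $\Delta_t,\xi_t\le\gamma$. The induction is complete.

**Regret and violation.** Lemma 4.5 gives $V^\star-V_r^{\pi_t}\le\gamma_t$. If $K_t^{3c}<\sqrt t$, then $\gamma_t=\Lambda\epsilon_t$, so $\pi_t$ is feasible. Otherwise $t=O(K_1^{7c})$, and the violation is at most $H\le\gamma_t$. Summing over $t$ proves Theorem 4.1. ∎

## 5 Conclusion

Regularized primal-dual learning with decaying margins resolves the trilemma at the optimal rate. Among power-law schedules, it can do so uniformly exactly when the dual step size has decay exponent zero. A single step size suffices asymptotically on almost every instance.

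We have not optimized the polynomial dependence on the problem size. Theorem 4.2 concerns the last-iterate error, and we do not claim that its exponent is tight for $b>0$. Whether the two cumulative guarantees alone force $b=0$ remains open.

## A Properties of the Estimates

Let $\mathbb I_k(x)$ indicate that episode $k$ visits $x$.

**Lemma A.1 (Success event).** On an event $\mathcal E$ of probability at least $1-\delta$, the following hold for all $k\le t$ and all $x$.

(a) $|\hat f_k(x)-f(x)|+H\|\hat p_k(\cdot\mid x)-p(\cdot\mid x)\|_1\le\phi_k(x)$ for $f\in\{r,d_1,\dots,d_m\}$.

(b) $\|\hat\alpha_k-\alpha\|\lesssim k^{-1/2}$.

(c) For every interval $I\subset[1,t]$ and $\iota\in\{0,\frac12,1\}$, each of the sums $\sum_{j\in I}\mathbb I_j(x)n_j(x)^{-\iota}$ and $\sum_{j\in I}q_j(x)n_j(x)^{-\iota}$ is at most twice the other plus $O(\log(SAHt/\delta))$.

*Proof.* Part (a) is trivial for unvisited $x$. After $n$ visits, put $L=\log(8mSAHn/\delta)$. By Hoeffding's inequality, $|\hat f-f|>\sqrt{L/n}$ has probability at most $2e^{-2L}$. The bound $\mathbb P(\|\hat p-p\|_1>z)\le2^Se^{-nz^2/2}$ (Weissman et al., 2003), with $z=3\sqrt{SL/n}$, is at most $e^{-2L}$. A union bound over $x,f,n$ costs at most $\delta/4$. Part (b) follows from Hoeffding's inequality and a union bound in the same way.

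For (c), let $X_j\in[0,1]$ be adapted, with conditional means $\bar X_j$. The exponentials of $\sum_I(X_j-(e-1)\bar X_j)$ and of $\sum_I((1-1/e)\bar X_j-X_j)$ have expectation at most one. Apply Markov's inequality with failure probability of order $\delta/(SAH(\max I)^3)$, and take a union bound. ∎

Define the Bellman residuals $e^k_f=\hat Q^k_f-f-P\hat V^k_f$ for $f\in\{r,d_1,\dots,d_m,\psi_k\}$. By construction,

$$\hat Q^k_f=Q^{\pi_k}_{f+e^k_f}.\tag{6}$$

Thus the algorithm uses exact values in the true MDP, for perturbed payoffs. Put $B=3H(1+m\Lambda+\log A)$.

**Lemma A.2 (Bounds).** For any schedules in $[0,1]$ with $\tau_k$ nonincreasing, we have $\tau_k\psi_k\le B$ and $0\le\hat Q^k\le B$. Hence $|\log(\pi_{k+1}/\pi_k)|\le B\eta_k$. On $\mathcal E$, moreover, $0\le e^k_f(x)\lesssim n_k(x)^{-1/2}$.

*Proof.* The function $\hat Q^k-\tau_k\psi_k$ takes values in $[0,B/3]$. So the log-ratio $\ell_k$ of two action probabilities at a state satisfies $|\ell_{k+1}|\le(1-\eta_k\tau_k)|\ell_k|+\eta_kB/3$. By induction, $\tau_k|\ell_k|\le B/3$. Hence $\tau_k\psi_k\le B/3+\log A\le 2B/3$, which gives the first claims.

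For $f\in\{r,d_i\}$ we have $e_f^k=\min\{v^k,w^k\}$, where

$$v^k=\hat f_k-f+\phi_k+(\hat P_k-P)\hat V^k_f\in[0,2\phi_k],\qquad w^k=H-h+1-f-P\hat V^k_f\ge0.\tag{7}$$

The entropy residual is treated in the same way, using $\hat V^k_{\psi,h+1}\le(H-h+1)\log A$. ∎

**Lemma A.3 (Variation of the residuals).** Let $Z_k=\sum_x\mathbb I_k(x)n_k(x)^{-1/2}$, and suppose $\eta_k\le1/(32HB)$. On $\mathcal E$, for $f\in\{r,d_1,\dots,d_m\}$,

$$\langle q_k,|e^{k+1}_f-e^k_f|\rangle\lesssim\rho_k(\eta_k+Z_k)+\sum_x\mathbb I_k(x)\frac{q_k(x)}{n_k(x)}.$$

*Proof.* The estimates and the bonus at $x$ change by $O_K(\mathbb I_k(x)/n_k(x))$. Backward induction gives $\|\hat V_f^{k+1}-\hat V_f^k\|_\infty\lesssim\eta_k+Z_k$. By (7) and Lemma A.1(a),

$$|v^{k+1}-v^k|\lesssim\mathbb I_k/n_k+(\eta_k+Z_k)\,n_k^{-1/2}.$$

Since $\hat Q_f=\min\{f+v+P\hat V_f,\,H-h+1\}$, the residual is a function of the pair $(\pi,v)$. We change the two arguments in turn.

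*Changing $v$.* Keep $\pi=\pi_k$. The recursion shows that the residual changes pointwise by at most $Q^{\pi_k}_{|v^{k+1}-v^k|}$. The $q_k$-integral of this function is at most $H\langle q_k,|v^{k+1}-v^k|\rangle$, which has the required size.

*Changing $\pi$.* Keep $v=v^{k+1}\ge0$, and pass from $\pi=\pi_k$ to $\pi'=\pi_{k+1}$. We have $|\pi'-\pi|\le\vartheta\pi$ with $\vartheta=2B\eta_k\le1/(16H)$. The function $w$ satisfies

$$w=1-f+P\langle\pi,[w-v]_+\rangle,$$

and $w'$ satisfies the same recursion with $\pi'$. Therefore

$$|w'-w|\le\vartheta w+(1+\vartheta)P\langle\pi,|w'-w|\rangle,\qquad P\langle\pi,w\rangle\le w+P\langle\pi,v\rangle .$$

Put $U=Q_v^\pi\ge v$. The second inequality gives $\mathbb E_\pi[w(x_{h'})\mid x_h=x]\le w(x)+U(x)$ for $h'\ge h$. Unrolling the first then gives

$$|w'-w|\le2\vartheta H(w+U)\le(w+U)/8 .$$

Where $w>2U$, both $w$ and $w'$ are at least $v$, so the residual does not change. Elsewhere it changes by at most $6\vartheta HU$. Finally, $\langle q_k,U\rangle\le H\langle q_k,v\rangle\lesssim\rho_k$. ∎

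## B Proofs of the Key Lemmas

**Proof of Lemma 4.5.** Clearly $\Delta_k\ge V^\star-V_r^{\pi_k}$, and the right side is nonnegative if $\pi_k$ is feasible.

Suppose that the largest violation of $\pi_k$ is $v>0$. Mixing $q_k$ with $q^{\pi^0}$, with weight $v/(v+\Xi)$ on the latter, gives a feasible occupancy measure. Hence $V_r^{\pi_k}\le V^\star+Hv/\Xi$, and so

$$\Delta_k\ge\Lambda(v+\epsilon_k)-Hv/\Xi>\Lambda\epsilon_k .\qquad∎$$

**Proof of Lemma 4.6.** Let $\hat G^k=\hat Q^k-\langle\pi_k,\hat Q^k\rangle$. Jensen's inequality and Hoeffding's lemma give

$$\eta_k\hat G^k-\eta_k^2B^2/8\le\log(\pi_{k+1}/\pi_k)\le\eta_k\hat G^k.\tag{8}$$

By (1), (6) and Lemma A.2,

$$\langle q^\pi,\hat G^k\rangle\ge\langle q^\pi-q_k,\ r+\lambda_k^\top d+\tau_k\psi_k\rangle-O_K(\rho_k).$$

Since $\langle q^\pi,\psi_k\rangle=\mathcal H(\pi)+\mathrm{KL}_k(\pi)$, we obtain the mirror ascent inequality used by Müller et al. (2024):

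$$\mathrm{KL}_{k+1}(\pi)\le(1-\eta_k\tau_k)\mathrm{KL}_k(\pi)+\eta_k\big[\mathcal L_k(\pi_k,\lambda_k)-\mathcal L_k(\pi,\lambda_k)+O_K(\rho_k)\big].\tag{9}$$

This step does not depend on the dual update.

The projection in the dual update satisfies

$$\langle u_k+\beta(g_k+\tau_k\lambda_k),\ \lambda-\lambda_{k+1}\rangle\ge0\qquad\text{for all }\lambda\in\mathcal C.\tag{10}$$

So $\lambda_k$ and $\lambda_{k+1}$ minimize $\lambda^\top g_k$ over $\mathcal C$ up to $O_K(\|u_k\|+\tau_k)$. Also, $g_k=V_d^{\pi_k}-\alpha-\epsilon_k\mathbf 1+O_K(\rho_k)$. It follows that

$$\mathcal L_k(\pi_k,\lambda_k)=F_k(\pi_k)+O_K(\xi_k),\qquad J_k:=\hat V^k_{r,1}(s_1)+\lambda_{k+1}^\top g_k=F_k(\pi_k)+O_K(\xi_k).\tag{11}$$

Combining (9), (11) and $\mathcal L_k(\pi,\lambda_k)\ge F_k(\pi)$ proves (3).

The margins are nonincreasing, so $F_j(\pi_s)\ge F_s(\pi_s)$ for $j\ge s$. Summing (3) with $\pi=\pi_s$ proves (4). ∎

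**Proof of Lemma 4.7.** By (4), (5) and $\Delta_j\ge0$, there is a number $R$ with $2/t\le R\lesssim\tau^2$ such that

$$\mathrm{KL}_k(\pi_s)\le R(k-s)\qquad\text{for }t/8\le s\le k\le t .$$

Apply data processing to the event that $x$ is visited, and bound the divergence below by the squared Hellinger distance. This gives $\big(\sqrt{q_s(x)}-\sqrt{q_k(x)}\big)^2\le R(k-s)$.

Fix $k\in[t/4,t]$ and write $z=q_k(x)$. If $z<4R$, then $z^2<4R$ and we are done. Otherwise, each of the preceding $\lfloor z/(4R)\rfloor\le t/8$ episodes has $q_s(x)\ge z/4$. Lemma A.1(c) then gives

$$\frac{z^2}{32R}\le\sum_{s<k}q_s(x)\lesssim n_k(x).\qquad∎$$

**Proof of Lemma 4.8.** Let $t/4\le k<t$. Put $\sigma_k=\tau^2+\tau Z_k$ and $\theta=\beta\tau$. By Lemmas A.3 and 4.7,

$$\langle q_k,|e_f^{k+1}-e_f^k|\rangle\lesssim\sigma_k\lesssim\tau\qquad(f\in\{r,d_1,\dots,d_m\}).$$

By Lemmas A.1(c) and 4.7, every interval $I\subset[t/4,t]$ satisfies

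$$\sum_{k\in I}\sigma_k\lesssim\tau+|I|\tau^2.\tag{12}$$

By Lemma A.2, $q_{k+1}=(1+O_K(\eta))q_k$ pointwise. For large $c$ the factor lies in $[\frac12,2]$.

Let $y_k=r+e^k_r+\lambda_k^\top(d+e^k_d)$. Let $G_k$ and $G_{k,i}$ be the advantages of $\pi_k$ for the payoffs $y_k$ and $d_i+e^k_{d_i}$. Define

$$W_k=\langle q_k,G_k^2\rangle,\qquad\Sigma_k=\big(\langle q_k,G_kG_{k,i}\rangle\big)_{i\le m},\qquad E_k=\|u_k\|^2+\beta\eta_kW_k .$$

The energy $E_k$ combines the squared speeds of the multiplier and the policy. By Cauchy–Schwarz, $\|\Sigma_k\|^2\lesssim W_k$.

*Step 1: effect of the policy update.* We have $\hat G^k=G_k+\tau_k(\hat Q^k_\psi-\hat V^k_\psi)$. At each state, the second term has mean absolute value $O_K(\tau)$ under $\pi_k$. So (8) gives $\|\pi_{k+1}-\pi_k-\eta_k\pi_kG_k\|_1\lesssim\tau^2$ at each state.

Insert this in (1). Replacing the state distributions of $\pi_{k+1}$ by those of $\pi_k$ costs $O_K(\eta^2)$. Hence, for every payoff with $\|y\|_\infty\lesssim1$,

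$$V^{\pi_{k+1}}_{y,h}(s)-V^{\pi_k}_{y,h}(s)=\eta_k\,\mathbb E_{\pi_k}\Big[\sum_{h'\ge h}G_k(x_{h'})G^{\pi_k}_y(x_{h'})\,\Big|\,s_h=s\Big]+O_K(\tau^2).\tag{13}$$

The quantities $\hat\alpha_k,\epsilon_k,\tau_k$ change by $O_K(1/t)=O_K(\tau^2)$ per episode. By (6) and (13),

$$g_{k+1}-g_k=\eta_k\Sigma_k+O_K(\sigma_k).\tag{14}$$

*Step 2: change of the primal speed.* Write $y_{k+1}=y_k+u_k^\top(d+e_d^k)+y'$, where $\langle q_k,|y'|\rangle\lesssim\sigma_k$. We examine the advantage of $\pi_{k+1}$ for each of these three payoffs, in the norm of $L^1(q_k)$.

- For $y_k$, it differs from $G_k$ by $O_K(\eta W_k+\tau^2)$. This follows by averaging (13) with $y=y_k$ over the states visited by $\pi_k$.
- For $u_k^\top(d+e_d^k)$, it differs from $\sum_iu_{k,i}G_{k,i}$ by $O_K(\eta\|u_k\|)$, again by (13).
- For $y'$, it has norm $O_K(\sigma_k)$, since $q_k$ and $q_{k+1}$ are comparable.

All these functions are $O_K(1)$ pointwise, and $\eta\|u_k\|\le\|u_k\|^2+\tau^2$. Squaring $G_{k+1}$ and integrating against $q_{k+1}$ therefore gives

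$$W_{k+1}\le W_k+2u_k^\top\Sigma_k+O_K(E_k+\sigma_k).\tag{15}$$

*Step 3: change of the dual speed.* The projection is nonexpansive, so (14) gives

$$\|u_{k+1}\|\le\|(1-\beta\tau_k)u_k-\beta\eta_k\Sigma_k\|+O_K(\sigma_k).\tag{16}$$

In particular, $\|u_{k+1}\|\le\|u_k\|+O_K(\tau)$. Since $\theta\le\beta\tau_k\le\frac12$, the square of the norm on the right of (16) is at most

$$(1-\theta)\|u_k\|^2-2\beta\eta_ku_k^\top\Sigma_k+2\beta^2\eta_k^2\|\Sigma_k\|^2 .$$

Square (16) and add $\beta\eta_k$ times (15). The terms $u_k^\top\Sigma_k$ cancel, leaving

$$E_{k+1}\le E_k-\theta\|u_k\|^2+O_K\big(\eta E_k+\sigma_k(\sqrt{E_k}+\tau)\big).\tag{17}$$

*Step 4: transfer of the damping.* Inequality (17) damps only the dual part of the energy. To reach the primal part, we use $J_k$ from (11). By (13) and (14),

$$J_{k+1}-J_k=\eta_kW_k+\eta_k(u_k+u_{k+1})^\top\Sigma_k+u_{k+1}^\top g_k+O_K(\sigma_k).$$

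Inequality (10) with $\lambda=\lambda_{k+2}$ gives $\beta u_{k+1}^\top g_k\ge-u_k^\top u_{k+1}-O_K(\tau\|u_{k+1}\|)$. Therefore

$$\beta(J_{k+1}-J_k)\ge\beta\eta_kW_k-\|u_k\|^2-O_K(\tau\|u_k\|+\sigma_k)\ge E_k-3\|u_k\|^2-O_K(\sigma_k).\tag{18}$$

Put $\bar J=\gamma+\max_{t/4\le j\le t}J_j$. For $t/4\le j\le t$, define the corrected energy

$$\Psi_j=E_j+\tfrac13\theta\beta(\bar J-J_j).$$

By (11) and regularity, $|J_k-V^\star|\lesssim\gamma$ for $t/4\le k<t$. By (16) and Lemma 4.7, $\xi_t\lesssim\gamma$, so also $J_t\le V^\star+O_K(\gamma)$. Thus $\tau\gamma\lesssim\Psi_k-E_k\lesssim\tau\gamma$ for $t/4\le k<t$.

Since $\theta=\beta K^{2c}\eta$, the term $O_K(\eta E_k)$ in (17) is at most $\theta E_k/12$ for large $c$. This is the key use of the constant dual step size. Substituting (18) into (17) gives

$$\Psi_{k+1}\le(1-\theta/4)\Psi_k+O_K\big(\theta\tau\gamma+\sigma_k\sqrt{\Psi_k}\big).$$

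By concavity of the square root,

$$\sqrt{\Psi_{k+1}}\le(1-\theta/8)\sqrt{\Psi_k}+O_K\big(\theta\sqrt{\tau\gamma}+\sigma_k\big).$$

Unroll this from $\lceil t/4\rceil$ to any $j\in[t/2,t]$. The initial term contributes $O_K(e^{-\theta t/40})=O_K(\eta)$. Applying (12) on blocks of length $\lceil1/\theta\rceil$ shows that the terms $\sigma_k$ contribute $O_K(\tau)$. Hence $\|u_j\|\le\sqrt{\Psi_j}\lesssim\sqrt{\tau\gamma}$. Lemma 4.7 bounds the rest of $\xi_j$. ∎

## C The Lower Bound

We prove Theorem 4.2. In its second case, set $b=1/2$. Suppose that the algorithm has uniform rate $\frac12-\kappa$ for some $0<\kappa<b/14$. Choose $\nu$ with

$$4\kappa<\nu<(b-2\kappa)/3 .$$

Since $H=1$, we reuse the letter $h$ and write $h_t=t^{-1/2+\kappa}$. The notation $X\preceq Y$ means $X\le t^{o(1)}Y$. Constants may depend on the schedules, $\delta,\kappa,\nu$ and $C_0$, but not on the instance.

The actions are $0,1,2$. For two actions $a,a'$, the log-ratio $\ell_k=\log(\pi_k(a)/\pi_k(a'))$ satisfies

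$$\ell_{k+1}=\ell_k+\eta_k\big(R_k(a)-R_k(a')-\tau_k\ell_k\big),\tag{19}$$

where

$$R_k=\min\{\hat r_k+\phi_k,1\}+\sum_i\lambda_{k,i}\min\{\hat d_{i,k}+\phi_k,1\}+\tau_k\min\{\phi_k,1\}\log3 .$$

By Lemma A.2, $\tau_k\ell_k=O(1)$ and $\ell_{k+1}-\ell_k=O(\eta_k)$.

**The instances.** For $\mu\in[0,\frac12]$, the instance $\mathcal M_\mu$ has deterministic thresholds $(\frac12+\frac\mu4,\frac12-\frac\mu4)$ and the following payoffs. Only one payoff is random.

| Action | Reward | $d_1$ | $d_2$ |
|---|---|---|---|
| 0 | $3/4$ | $1/2$ | $1/2$ |
| 1 | $0$ | $3/4$ | $3/4$ |
| 2 | Bernoulli$(1/2)$ | $3/4$ | $1/4$ |

Action 1 verifies Assumption 2.1. The reward of a policy is $\frac34-\frac14(3\pi(1)+\pi(2))$, and the first constraint reads $\pi(1)+\pi(2)\ge\mu$. The optimal policy is $(1-\mu,0,\mu)$. So with probability at least $1/2$, for all $k$,

$$\pi_k(1)=O(h_k),\qquad\pi_k(2)=\mu+O(h_k).\tag{20}$$

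**Step 1: restrictions on the schedules.** We claim that

$$\tau_t=O(h_t),\qquad\frac1{t\eta_t}\preceq h_t,\qquad\beta_t\epsilon_t\preceq\beta_th_t+\frac1t.\tag{21}$$

Consider the auxiliary instance with $d\equiv1$, $\alpha=0$ and deterministic rewards $(1,1-D,1-D)$. Here $R_k(0)-R_k(1)\le D+\tau_k\log3$. By (19),

$$\log\frac{\pi_t(0)}{\pi_t(1)}\le\log3+D\min\Big\{\frac1{\tau_t},\sum_{k<t}\eta_k\Big\}.$$

Take $D=\max\{\tau_t,(1+\sum_{k<t}\eta_k)^{-1}\}$. Then $\pi_t(0)\le3e\,\pi_t(1)$, so $\mathrm{err}_t\ge D/10$ surely. Thus $D=O(h_t)$, which gives the first two claims.

If the third claim fails, then $\epsilon_t/h_t\to\infty$ and $\sum_t\beta_t\epsilon_t=\infty$. Work on $\mathcal M_0$ and on the event (20). Almost surely action 0 has limiting frequency one, so $g_{t,i}+\tau_t\lambda_{t,i}=-\epsilon_t+O(h_t)$. Both multipliers therefore reach $\Lambda=32$ and stay there. Then $R_t(1)-R_t(0)\ge1$ eventually. Since $\sum_t\eta_t=\infty$, (19) prevents $\log(\pi_t(1)/\pi_t(0))$ from staying negative. This contradicts (20).

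From now on, $\ell_k=\log(\pi_k(2)/\pi_k(0))$, and a *play* means a play of action 2.

**Step 2: on $\mathcal M_0$ there are almost surely finitely many plays.** Here the thresholds are equal and $\hat Q^k_{d_1}\ge\hat Q^k_{d_2}$. The dual update is monotone, so $\lambda_{k,1}\le\lambda_{k,2}$ for all $k$.

Suppose there are infinitely many plays. The law of large numbers then gives $R_k(2)-R_k(0)\le-1/5$ eventually. For large $k$, whenever $\ell_k\ge-3\log k$, (19) and (21) give $\ell_{k+1}\le\ell_k-\eta_k/6$. The increments of $\ell_k$ are bounded and $\eta_k\ge k^{-3/4}$ eventually. Hence $\ell_k\le-3\log k+O(1)$ eventually. So $\sum_k\pi_k(2)<\infty$, which contradicts the conditional Borel–Cantelli lemma.

Choose $n_0$ such that, on $\mathcal M_0$, there are at most $n_0$ plays with probability at least $0.9$. Let $t_1$ be large. The probability of every finite action-reward history is continuous in $\mu$. So we can fix $\mu>0$ such that, on $\mathcal M_\mu$, there are at most $n_0$ plays before $t_1$ with probability at least $0.8$.

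**Step 3: three likely events.** Draw the rewards of action 2 in advance, and let $\bar X_j$ be the mean of the first $j$. For an integer $n$, put $N=\lfloor n/\log^2n\rfloor$ and $f=\sqrt N/n$. The following hold with probability tending to one as $t_1\to\infty$, uniformly in $\mu$.

(a) No play occurs in an episode $k\ge t_1$ with $\pi_k(2)<k^{-2}$.

(b) Let $k\ge t_1$, let $I\subset[1,k]$ be an interval and let $a$ be an action. Each of $\sum_{j\in I}\pi_j(a)$ and the number of uses of $a$ in $I$ is at most twice the other plus $O(\log k)$.

(c) Let $n\ge t_1^\nu/2$ be a power of two. Then $|\bar X_j-\frac12|\le\sqrt{(\log n)/n}$ for $j\in[n,2n]$. Moreover, some $i\in[n,2n-3N]$ satisfies

$$\bar X_{j'}-\bar X_j\ge f\qquad\text{for all }j\in[i,i+N),\ j'\in[i+2N,i+3N).$$

Claim (a) is a union bound, and (b) is proved like Lemma A.1(c). The first part of (c) follows from Hoeffding's inequality.

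For the second part of (c), consider the centered partial sums $S_j=j(\bar X_j-\frac12)$ on three consecutive blocks of length $N$. With probability bounded below by a positive constant, they oscillate by at most $2\sqrt N$ on each outer block and gain at least $7\sqrt N$ on the middle block. This follows from Kolmogorov's inequality, the central limit theorem and independence. On this event and the first part of (c),

$$\bar X_{j'}-\bar X_j=\frac{S_{j'}-S_j}{j'}-\frac{S_j(j'-j)}{jj'}\ge\frac32f-o(f).$$

There are $\Omega(\log^2n)$ disjoint triples of blocks. So the failure probabilities are summable over powers of two.

For large $t_1$, fix an outcome satisfying (20), (a), (b) and (c), with at most $n_0$ plays before $t_1$.

**Step 4: a late window with few samples.** Let $T(j)$ be the episode of the $j$-th play. Since $\pi_k(2)\to\mu>0$, claim (b) shows that $T(j)$ grows linearly. Let $n$ be the smallest power of two exceeding $n_0$ with $T(2n)\le(2n)^{1/\nu}$.

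Since $T(2n)\ge t_1$, we have $n\ge t_1^\nu/2>2n_0$. Minimality then gives $T(n)>n^{1/\nu}$. With $t=\lceil n^{1/\nu}\rceil$ and $h=h_t$, the window

$$\mathcal W=(T(n),T(2n)]$$

lies in $[t,2^{1/\nu}t]$. Let $\eta=\min_{k\in\mathcal W}\eta_k$, which is within a factor $t^{o(1)}$ of $\eta_t$.

There are at most $n$ plays in $[t/2,t]$. So (b) and (20) give $\mu=O(h+n/t)=O(h)$. Throughout $\mathcal W$, therefore, actions 1 and 2 have probability $O(h)$, and action 0 has $\Omega(t)$ samples. It follows that

$$e^{\ell_k}=O(h),\qquad\|\lambda_{k+1}-\lambda_k\|=O(\beta_t(h+\epsilon_t))\qquad(k\in\mathcal W).\tag{22}$$

No truncation is active for actions 0 and 2 in $\mathcal W$.

**Step 5: the multipliers cannot offset the noise.** Let $a_k=(\ell_{k+1}-\ell_k)/\eta_k$. Put $\varphi=n^{-3/2}$ and $L=\eta\varphi^2/(100\log t)$.

Consider an episode of $\mathcal W$ without a play. By (19), (21) and (22),

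$$\frac{|a_{k+1}-a_k|}\eta\preceq\frac{\beta_th+\eta\tau_t+1/t}\eta\preceq\frac{\beta_th}\eta+h\preceq t^{-b+2\kappa}.$$

In the first case of the theorem, the last step uses $h/\eta\preceq th^2=t^{2\kappa}$ and $b\le1/2$. In the second case, it uses $\beta_t\preceq\eta$ and $b=1/2$. Since $3\nu<b-2\kappa$, we obtain $|a_{k+1}-a_k|\le L$.

In an episode with a play, the same bounds apply, and the estimate and bonus of action 2 also change. Then $a_{k+1}-a_k$ equals the change in $\hat r(2)$ plus $O(\varphi\sqrt{\log n})$.

Call $k\in\mathcal W$ *live* if $\ell_k\ge-3\log t$. We claim that if $s<s'$ are live and $[s,s')$ contains no play, then

$$a_{s'}\ge a_s-2\varphi.\tag{23}$$

Otherwise $s'-s>2\varphi/L$, and either $a_s>\varphi$ or $a_{s'}<-\varphi$. Put $j=\lfloor\varphi/(2L)\rfloor\ge\varphi/(4L)$. In the first case, $a_k\ge\varphi/2$ on $[s,s+j)$. In the second, $a_k\le-\varphi/2$ on $[s'-j,s')$. So $\ell_{s+j}$ or $\ell_{s'-j}$ is at least $-3\log t+\eta\varphi^2/(8L)>0$. This contradicts (22).

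By (a), every play episode in $\mathcal W$ is live, and so is its successor if it lies in $\mathcal W$. Take $i$ from (c) and set

$$I=(T(i),T(i+N)],\qquad I'=(T(i+2N),T(i+3N)].$$

Let $s\in I$ and $s'\in I'$ be live. Chaining (23) across the at most $3N$ plays between them gives

$$a_{s'}-a_s\ge f-O(N\varphi\sqrt{\log n})\ge f/2 .$$

Hence either $a_k\le-f/4$ at all live $k\in I$, or $a_k\ge f/4$ at all live $k\in I'$.

**Step 6: contradiction.** In the first alternative, $e^{\ell_k}$ shrinks on $I$ by a factor of at least $e^{\eta f/4}$ per episode, until the first episode that is not live. It then stays $O(t^{-3})$ on $I$. In the second alternative, $e^{\ell_k}<t^{-3}$ on $I'$ until the first live episode. It then grows by at least the same factor per episode.

By (22), in either case the sum of $\pi_k(2)\le e^{\ell_k}$ over the corresponding interval is $O(h/(\eta f))+o(1)$. That interval contains $N$ plays. So (b) gives $Nf=O(h/\eta+1)$, that is,

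$$t^{\nu/2}\preceq t^{2\kappa}.$$

Since $\nu>4\kappa$ and $t\to\infty$ with $t_1$, this is impossible. ∎

## D One Step Size on Nondegenerate CMDPs

We prove Theorem 4.4. We work on $\mathcal E$ and let $t\to\infty$. Constants may now depend on the instance, and $K=\Theta(\log t)$. The power of $K$ hidden in $\lesssim$ remains independent of $c$. Write $\epsilon=\epsilon_t$.

**Step 1: convergence.** The function $\mathcal L_t$ is concave in the occupancy measure and convex in $\lambda$, so it has a saddle point $(\pi^\circ,\lambda^\circ)$. Nonexpansiveness of the projection gives

$$\tfrac12\|\lambda_{k+1}-\lambda^\circ\|^2\le\tfrac{1-\eta_k\tau_k}2\|\lambda_k-\lambda^\circ\|^2+\eta_k\big[\mathcal L_k(\pi_k,\lambda^\circ)-\mathcal L_k(\pi_k,\lambda_k)+O_K(\rho_k)\big].\tag{24}$$

For $k\in[t/2,t]$ we have $|\mathcal L_k-\mathcal L_t|\lesssim\epsilon(t-k)/t$. Put $D_k=\mathrm{KL}_k(\pi^\circ)+\frac12\|\lambda_k-\lambda^\circ\|^2$. Adding (9) and (24) and using the saddle inequality gives

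$$D_{k+1}\le(1-\eta\tau)D_k+\eta\,O_K\big(\rho_k+\epsilon(t-k)/t\big).$$

By Lemma A.1(c), $\sum_{k\in I}\rho_k\lesssim\sqrt{|I|}$ for every interval $I$. By Lemma A.2, $D_{\lceil t/2\rceil}\lesssim\sqrt t$. Unrolling in blocks of length $\lceil1/(\eta\tau)\rceil$ yields

$$D_t\lesssim\sqrt t\,e^{-K^{2c}/3}+\sqrt{\eta/\tau}+\frac{\epsilon}{t\eta\tau^2}\lesssim K^{-c}.$$

So $D_t\to0$ for large $c$.

Every limit point of $(q^{\pi^\circ},\lambda^\circ)$ is a saddle point of the Lagrangian with $\tau=\epsilon=0$. The proof of Lemma 4.5 shows that such a saddle point is an optimal primal-dual pair, so it equals $(q^\star,\lambda^\star)$. Pinsker's inequality now gives $q_t\to q^\star$, and also $\lambda_t\to\lambda^\star$.

**Step 2: suboptimal actions disappear.** Let $\mathcal B$ be the support of $q^\star$, and let $\mathcal I$ be the set of active constraints. Call a pair $(h,s)$ a *core state* if $q^\star$ visits it.

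Every solvable linear program has a strictly complementary optimal pair (Goldman and Tucker, 1956). By uniqueness, this has two consequences. First, $\lambda_i^\star>0$ exactly when $i\in\mathcal I$. Second, there is a function $U$, with $U_{H+1}=0$, such that

$$\Gamma(x):=U_h(s)-(r+\lambda^{\star\top}d)(x)-(PU)(x)$$

vanishes on $\mathcal B$ and is at least some $\Gamma_0>0$ elsewhere. By telescoping, every policy satisfies

$$Q^\pi_{r+\lambda^{\star\top}d}=U-Q^\pi_\Gamma,\qquad V^\star-V_r^\pi=\lambda^{\star\top}(V_d^\pi-\alpha)+\langle q^\pi,\Gamma\rangle.\tag{25}$$

Taking $\pi=\pi^0$ shows that $\|\lambda^\star\|_1\le H/\Xi<\Lambda$. So the projection is eventually inactive on the coordinates in $\mathcal I$. For $i\notin\mathcal I$, $g_{k,i}$ has a positive limit, so $\lambda_{k,i}=0$ eventually.

Take $x\notin\mathcal B$ at a core state, and write $p_k=\pi_k(x)$. Let $w_k$ be the $Q$-value of $\pi_k$ at $x$ for the nonnegative payoff $e_r^k+\lambda_k^\top e_d^k$. By (25) and Step 1,

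$$\hat G^k(x)\le-\Gamma_0+o(1)+w_k+\tau_k\log(1/p_k).$$

Put $\chi_k=\sum_{x'}q_k(x')/n_k(x')\ge1/k$. The core state is visited with probability bounded away from zero, so Jensen's inequality and Lemma A.2 give $p_kw_k^2\lesssim\chi_k$. Distinguishing whether $p_k\ge k^{-2}$ gives $p_k\tau_k\log(1/p_k)\le o(p_k)+O(\chi_k)$. Using $w_k\le\Gamma_0/4+w_k^2/\Gamma_0$ and (8), we obtain for large $k$

$$p_{k+1}\le(1-\eta_k\Gamma_0/2)\,p_k+\eta_kO_K(\chi_k).$$

Lemma A.1(c) gives $\sum_{k\le t}\chi_k\lesssim1$. Let $\bar p_k$ be the sum of $p_k$ over all such $x$. Unrolling the recursion, and then summing it, gives

$$\bar p_t\lesssim\eta,\qquad\sum_{t/2\le k\le t}\bar p_k\lesssim1.\tag{26}$$

**Step 3: reduced dynamics.** Restrict the CMDP to the actions in $\mathcal B$, which lead only to core states. Let $z=(\vartheta,\lambda_{\mathcal I})$, where $\vartheta$ lists the log-ratios of the probabilities of these actions to one reference action per core state. Let $\omega$ list the payoffs, transitions, thresholds and regularization weight of a restricted model.

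Let $\mathsf F(z,\omega)$ be the exact update direction in the model $\omega$. Its $\vartheta$-part consists of differences of regularized Lagrangian $Q$-values. Its $\lambda$-part is the negative $\lambda$-gradient of the regularized Lagrangian. The map $\mathsf F$ is smooth.

Let $\omega_k$ consist of the reward $\hat r_k+(1+\tau_k\log A)\phi_k$, the constraint payoffs $\hat d_k+\phi_k$, the transitions $\hat p_k$, the thresholds $\hat\alpha_k+\epsilon_k\mathbf 1$ and the weight $\tau_k$. On $\mathcal B$ we eventually have $n_k(x)\ge kq^\star(x)/4$. So $\omega_k$ converges to the true unregularized model $\omega^\star$.

Eventually no truncation is active on $\mathcal B$. Indeed, all means are below one, and backward induction gives $\hat V^k_{\psi,h+1}\le(H-h)\log A+o(1)$ at core states. Since $\hat Q^k$ is bounded,

$$z_{k+1}=z_k+\eta_k\big(\mathsf F(z_k,\omega_k)+O(\bar p_k)\big).\tag{27}$$

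At the limit $(z^\star,\omega^\star)$, (25) shows that $\mathsf F=0$ and that both diagonal blocks of $\partial_z\mathsf F$ vanish. Both off-diagonal blocks are injective:

- Suppose that a dual direction $\dot\lambda$ is in the kernel. Then $\dot\lambda^\top d$ has zero advantage under $\pi^\star$ on $\mathcal B$. By (1) and the bound $\Gamma\ge\Gamma_0$ off $\mathcal B$, the multiplier $\lambda^\star+\varepsilon\dot\lambda$ is optimal for small $\varepsilon$. Uniqueness gives $\dot\lambda=0$.
- Suppose that a primal direction $\dot\vartheta$ is in the kernel. The induced occupancy direction $\dot q$ is supported on $\mathcal B$ and preserves the active constraints. So $q^\star\pm\varepsilon\dot q$ are both feasible for small $\varepsilon$. Uniqueness gives $\dot q=0$, and hence $\dot\vartheta=0$.

The implicit function theorem gives a smooth zero $z^\star(\omega)$ of $\mathsf F$. It is a saddle point of the regularized Lagrangian of the model $\omega$.

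Let $\Phi(z,\omega)$ be the policy-dual potential of Step 1, computed in the model $\omega$ with comparator $z^\star(\omega)$. Near $(z^\star,\omega^\star)$ it is smooth and comparable to $\|z-z^\star(\omega)\|^2$. Hence $\mathsf F$ and the full gradient of $\Phi$ are $O(\sqrt\Phi)$. Applying (9) and (24) with exact values, and letting the step size tend to zero, gives

$$\nabla_z\Phi^\top\mathsf F\le-\tau_k\Phi\qquad\text{at }\omega=\omega_k.\tag{28}$$

**Step 4: the estimation noise averages out.** We have $\omega_{k+1}-\omega_k=M_k+O(\epsilon_k/k)$, where $M_k$ collects the centered new samples divided by the updated counts. The vector $M_k$ is a martingale difference and is eventually $O(1/k)$.

Write $\Phi_k=\Phi(z_k,\omega_k)$. For $k\in[t/2,t]$, Taylor's theorem, (27), (28) and $\eta=o(\tau)$ give

$$\Phi_{k+1}\le\big(1-\tfrac{\eta\tau}2\big)\Phi_k+\nabla_\omega\Phi_k^\top M_k+O\Big(\sqrt{\Phi_k}\,\big(\eta\bar p_k+\tfrac\epsilon t\big)+\eta^2\bar p_k^2+t^{-2}\Big).$$

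Put $Y_k=\sqrt{\Phi_k+\eta^2}$ and $M_k'=\nabla_\omega\Phi_k^\top M_k/(2Y_k)$. By concavity of the square root,

$$Y_{k+1}\le\big(1-\tfrac{\eta\tau}4\big)Y_k+M_k'+O\big(\eta\bar p_k+\epsilon/t\big).$$

Set $M'_k=0$ unless $(z_k,\omega_k)$ lies in a fixed small neighborhood of the limit and $n_k\ge kq^\star/4$ on $\mathcal B$. These conditions are known before episode $k$ and hold eventually. The $M_k'$ are then martingale differences bounded by $O(1/t)$.

By Azuma's inequality and the Borel–Cantelli lemma, their contribution to the unrolled recursion is almost surely $O(\eta\sqrt{\log t})$. Together with (26), this gives

$$Y_t\lesssim\eta+\frac\epsilon{t\eta\tau}\lesssim K^{-2c}\epsilon .$$

So $\mathsf F(z_t,\omega_t)=o(\epsilon)$ for large $c$. The estimation errors on $\mathcal B$, the threshold error, $\bar p_t$ and $\tau$ are also $o(\epsilon)$. The $\lambda$-part of $\mathsf F$ therefore gives

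$$V^{\pi_t}_{d_i}=\alpha_i+(1+o(1))\,\epsilon_t\qquad(i\in\mathcal I).$$

The other constraints have positive limiting slack, so $\pi_t$ is eventually feasible. Finally, $\langle q_t,\Gamma\rangle=O(\bar p_t)=o(\epsilon_t)$, and (25) gives $V^\star-V_r^{\pi_t}=(\|\lambda^\star\|_1+o(1))\epsilon_t$. ∎
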